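# The Sample Complexity of Stability-Based Privacy for Metric Learning and AUC Maximization with Ill-Conditioned Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to make a learner private is to prove that it is uniformly argument stable and then add Gaussian noise. We study how far this method can go when the stable statistic, its dimension and the post-processing are all arbitrary. The data are Gaussian in $\mathbb R^d$, with an unknown covariance whose condition number is quasi-polynomial in $d$. Let $\mu\le1$ be the ratio of stability to noise. For learning the Mahalanobis metric up to constant distortion from one noisy release, the sample complexity is $\tilde\Theta(d^2/\mu)$. This exceeds the cost of adaptive preconditioning by a factor $\sqrt d$. For AUC maximization, linear regression and covariance-aware mean estimation, we find the exact exponent for every fixed number $k$ of adaptive releases. With $\gamma_k=1/(2^{k+1}-2)$, the sample complexity in the high-privacy regime $\mu\le d^{\gamma_k-1}$ is $\tilde\Theta(d^{1+\gamma_k}/\mu)$, while unrestricted private algorithms are nearly linear in $d$. For polynomial condition numbers, the lower bounds lose an arbitrarily small power of $d$. They rest on a Poincaré inequality for block triangular matrices whose constant improves with the block size. The matching algorithms are not computationally efficient.

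## 1 Introduction

Consider a sample $S=(\mathbf z_1,\dots,\mathbf z_n)$ of independent examples with features in $\mathbb R^d$. In pairwise learning, a model is judged by how it treats two examples at once. A ranking vector should score a positive example above a negative one, and a Mahalanobis metric should assign a suitable distance to each pair. Both goals are unchanged by an invertible linear transformation of the features. Without privacy, the required sample size therefore does not depend on the conditioning of the feature covariance.

Yang et al. (2021a) obtain differential privacy (DP) for these two tasks in two steps. They bound the uniform argument stability (UAS) of stochastic gradient descent (SGD), and they add Gaussian noise calibrated to that bound. The same scheme underlies output perturbation of regularized minimizers (Lowy and Razaviyayn, 2021) and perturbation of sufficient statistics (Wang, 2018). Repeating it adaptively gives iterative localization (Feldman et al., 2020; Yang et al., 2021b) and private preconditioning (Kamath et al., 2019).

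On ill-conditioned data, the known instances of this scheme are costly. Releasing second moments leads to sample sizes of order at least $d^{3/2}$. Algorithms with nearly linear sample size use other tools, such as the exponential mechanism or noise whose shape depends on the data (Brown et al., 2021, 2024; Liu et al., 2022). It is natural to ask whether a better stable statistic would make these tools unnecessary. The statistic could be nonlinear, and could encode its answer in exponentially many coordinates. Lower bounds for particular optimizers do not address this possibility, and lower bounds for all private algorithms cannot detect a gap.

We answer this question for Gaussian data with a quasi-polynomial condition number. Write $\mu\le1$ for the stability measured in units of the noise, which equals the privacy parameter $\epsilon$ up to a logarithmic factor. We prove the following.

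- Learning the Mahalanobis metric from one noisy release has sample complexity $\tilde\Theta(d^2/\mu)$, for every $\mu\le1$. Hence no choice of statistic can remove the adaptivity from the $\tilde{\mathcal O}(d^{3/2}/\mu)$ preconditioner of Kamath et al. (2019).
- For AUC maximization, linear regression and covariance-aware mean estimation, a fixed number $k$ of releases has sample complexity $\tilde\Theta(d^{1+\gamma_k}/\mu)$ whenever $\mu\le d^{\gamma_k-1}$. Here $\gamma_k=1/(2^{k+1}-2)$, so the exponents of $d$ are $3/2,\ 7/6,\ 15/14,\dots$. In this regime no constant number of releases matches unrestricted private algorithms.
- The lower bounds come from a geometric obstruction. The expectation of a stable statistic is a Lipschitz map from a nilpotent group into Hilbert space. Such a map must be nearly constant along the center of the group, where we place the quantity to be learned.

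**Other Related Work.** Steinke (2025) asked whether Gaussian noise on low-sensitivity queries can match the exponential mechanism for selection. Leeman and Manurangsi (2025) showed that it nearly can, using many adaptive queries. Our algorithms use their idea of recursively selecting a random instance with a large gap. Asi et al. (2026) treat selection from noisy aggregates, and Menart and Nikolov (2025) bound the gradient complexity of optimization with private oracles. Kamath et al. (2022) and Gaucher et al. (2026) prove lower bounds with unknown covariance for all private algorithms. To our knowledge, these works do not separate Gaussian perturbation of arbitrary statistics from general DP for the tasks above.

Our Lemma 1 is a vertical-versus-horizontal Poincaré inequality. Such inequalities were developed for Heisenberg groups by Austin et al. (2013), Lafforgue and Naor (2014) and Naor and Young (2018), and for nilpotent groups by Ryoo (2022). We need an explicit dependence on the block size, which we derive from Hardy's inequality. Lemma 2 follows the extrapolation idea of Matoušek (1997). Lemma 3 uses the score calculation familiar from fingerprinting arguments (Cai et al., 2023).

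## 2 Main Results

Two datasets are neighbors if they differ in one example. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_{S_1}$ for the Frobenius and nuclear norms, and $\|\mathbf v\|_\Sigma^2=\mathbf v^\top\Sigma\mathbf v$. The standard normal distribution function is $\Phi$. The letters $c,C$ denote positive absolute constants, and $d$ is larger than an absolute constant. The tilde in $\tilde{\mathcal O}$, $\tilde\Omega$ and $\tilde\Theta$ hides powers of $\ln d$. All maps are measurable.

> **Algorithm 1** Gaussian Perturbation with $k$ Releases
>
> **Input:** dataset $S$, random seed $\omega$ independent of $S$, statistics $q_1,\dots,q_k$, decoder $\Psi$
>
> **for** $r=1$ to $k$ **do**
>
> &emsp;Release $O_r=q_r(S;O_{<r},\omega)+\xi_r$ with fresh noise $\xi_r\sim\mathcal N(0,\mathbf I)$
>
> **end for**
>
> **Output:** $\Psi(O_1,\dots,O_k,\omega)$

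**Definition 1.** Algorithm 1 is a *$(k,\mu)$-algorithm* if
$$\|q_r(S;o,\omega)-q_r(S';o,\omega)\|\le\mu$$
for every round $r$, history $o$, seed $\omega$ and pair of neighbors $S,S'$. Each $q_r$ may have any finite dimension.

After whitening, the definition covers any nonsingular noise covariance chosen from the seed and earlier releases. For $\epsilon<1$, a $(k,\mu)$-algorithm is $(\epsilon,\delta)$-DP when $\mu\le\epsilon/\sqrt{2k\ln(1.25/\delta)}$ (Dwork and Roth, 2014; Dong et al., 2022). Conversely, suppose each release is $(\epsilon,\delta)$-DP for every seed and history, with $\delta\le\epsilon\le1/2$. The total variation distance between two Gaussians then forces $\mu=\mathcal O(\epsilon)$. Privacy arguments based on secret subsampling or propose-test-release fall outside the definition.

We consider four tasks. In each, $\kappa\ge2$ is known and $\Sigma$ is unknown, with $\kappa^{-1}\mathbf I\preceq\Sigma\preceq\kappa\mathbf I$.

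- **AUC maximization.** The label $y$ is uniform on $\{\pm1\}$ and $\mathbf x\mid y\sim\mathcal N(y\theta,\Sigma)$, where $\|\theta\|_{\Sigma^{-1}}=1$. A vector $\mathbf w\neq0$ ranks a positive example above an independent negative one with probability
$$\mathrm{AUC}(\mathbf w)=\Phi\big(\sqrt2\,\langle\mathbf w,\theta\rangle/\|\mathbf w\|_\Sigma\big).$$
The optimum is $\Phi(\sqrt2)>0.92$. The goal is $\mathrm{AUC}(\mathbf w)\ge0.9$.
- **Metric learning.** Here $\mathbf x\sim\mathcal N(0,\Sigma)$. The Mahalanobis matrix $\Sigma^{-1}$ minimizes the pairwise risk $\frac12\mathbb E\|\mathbf x-\mathbf x'\|_M^2-\ln\det M$. The goal is a matrix $M$ with $\frac12\Sigma^{-1}\preceq M\preceq2\Sigma^{-1}$.
- **Regression.** Here $\mathbf x\sim\mathcal N(0,\Sigma)$ and $y\mid\mathbf x\sim\mathcal N(\langle\theta,\mathbf x\rangle,1)$, with $\|\theta\|\le\kappa$. The goal is $\|\hat\theta-\theta\|_\Sigma\le1$.
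- **Mean estimation.** Here $\mathbf x\sim\mathcal N(\theta,\Sigma)$, with $\|\theta\|\le\kappa$. The goal is $\|\hat\theta-\theta\|_{\Sigma^{-1}}\le1$.

An algorithm *solves* a task if it meets the goal with probability at least $2/3$ for every admissible distribution.

### 2.1 Lower Bounds

The integer $s$ below trades the condition number against the sharpness of the exponent.

**Theorem 1.** *Let $k\ge1$ and $s\ge2$ be integers with $2^{k+1}\le\ln d$ and $s^k\le\sqrt d$, and let $\kappa\ge d^{22s^k}$. If a $(k,\mu)$-algorithm solves AUC maximization, regression or mean estimation from $n$ examples, then*
$$\mu\,(n+d\sqrt n)\ \ge\ c\,s^{-5k}\,d^{\,1+\gamma_k-13/s}.\tag{1}$$
*This remains true if the goal is relaxed to $\mathrm{AUC}(\mathbf w)\ge\frac12+\frac1d$, or to estimation error at most $d$.*

*In particular, for fixed $k$, $s=\lceil\ln d\rceil$ and $\mu\le d^{\gamma_k-1}$, we have $n=\tilde\Omega(d^{1+\gamma_k}/\mu)$.*

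**Theorem 2.** *Let $2\le s\le\sqrt d$ be an integer and let $\kappa\ge d^{22s}$. If a $(1,\mu)$-algorithm solves metric learning from $n$ examples, then*
$$\mu\,(n+d\sqrt n)\ \ge\ c\,s^{-5}\,d^{\,2-13/s}.\tag{2}$$
*This remains true if the goal is relaxed to $d^{-1}\Sigma^{-1}\preceq M\preceq d\,\Sigma^{-1}$.*

*In particular, for $s=\lceil\ln d\rceil$ and every $\mu\le1$, we have $n=\tilde\Omega(d^2/\mu)$.*

Section 3 proves both theorems. For fixed $k$, a large constant $s$ makes the condition number polynomial in $d$ and brings the exponents arbitrarily close to $1+\gamma_k$ and $2$.

The term $d\sqrt n$ accounts for the sampling fluctuations of the statistic, and it is the source of the restriction on $\mu$ in Theorem 1. It is at most $n$ when $n\ge d^2$. For such sample sizes, (1) directly limits the best attainable privacy level.

### 2.2 Matching Algorithms

**Theorem 3.** *For every $k\ge1$ and $\mu\le1$, there are $(k,\mu)$-algorithms that solve AUC maximization, regression and mean estimation whenever*
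$$n\ge C^k(d\ln\kappa)^{1+\gamma_k}/\mu.$$

**Theorem 4.** *For every $\mu\le1$, there is a $(1,\mu)$-algorithm that solves metric learning whenever*
$$n\ge Cd^2\ln^2(d\kappa)/\mu.$$

The proofs are in Appendices A.2 and A.3. Even one release can thus avoid a polynomial dependence on the condition number. The statistics that achieve this are nonlinear and have exponentially many coordinates.

## 3 Main Proofs for Theorems 1 and 2

We index the hard distributions by block triangular matrices. Section 3.1 shows that a Lipschitz function of such a matrix barely changes, on average, when a block far from the diagonal changes. Section 3.2 applies this along a chain of $k+1$ nested subgroups, using one step of the chain for each release. Section 3.3 reduces each task to estimating the corner block.

### 3.1 A Poincaré Inequality for Block Triangular Matrices

Let $\mathbb U$ be the group of block upper triangular matrices with identity diagonal blocks. Blocks $0,\dots,J-1$ have size $h\ge4$, and block $J$ has size $m\le h$. Lebesgue measure on the free entries is invariant under left and right multiplication. The $L^p$ norms in this subsection refer to this measure.

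Let $E_{ab}$ be a matrix unit, with $a$ in an earlier block than $b$. Define
$$D_{ab}F(A)=\frac{d}{dt}\Big|_{t=0}F\big(A(\mathbf I+tE_{ab})\big).$$
The underlying move adds $t$ times column $a$ to column $b$. Let $|\nabla F|^2$ be the sum of $\|D_{ab}F\|^2$ over all $a,b$ in *consecutive* blocks. Define $|\nabla_{i,j}F|^2$ in the same way using only blocks $i,\dots,j$. For a matrix $Z$ supported on block $(i,j)$ with $i<j$, put $\tau_ZF(A)=F(A(\mathbf I+Z))$.

We use Hardy's inequality. With $\nu=(h-2)/2$, every compactly supported Lipschitz function $g$ on $\mathbb R^h$ and every $u_0\in\mathbb R^h$ satisfy
$$\int\Big\|\frac{\partial g}{\partial u}\Big\|^2du\ \ge\ \nu^2\int\frac{|g(u)|^2}{\|u-u_0\|^2}\,du.$$
It extends to complex and vector values coordinatewise.

**Lemma 1.** *Let $F$ be a compactly supported Lipschitz map from $\mathbb U$ to a Euclidean space. If $Z$ is supported on block $(i,j)$, then*
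$$\|\tau_ZF-F\|_{L^2}\le\frac8h\big(h\|Z\|_{S_1}\big)^{1/(j-i)}\,\|\nabla_{i,j}F\|_{L^2}.$$

*Proof.* Let $\mathbb U'$ be the subgroup acting only on blocks $i,\dots,j$. Every element of $\mathbb U$ factors uniquely as $A''B$, where $B\in\mathbb U'$ and the principal submatrix of $A''$ on these blocks is the identity. This change of variables has Jacobian one. By Fubini's theorem, we may assume that $i=0$ and that $j=\ell$ is the last block.

Write $A=\begin{pmatrix}A'&W\\0&\mathbf I\end{pmatrix}$, and let $\hat F(A',\Lambda)$ be the unitary Fourier transform of $F$ in $W$. We identify $Z$ with its nonzero block. The shift $\tau_Z$ adds $Z$ to the top block $W_0$, so it multiplies $\hat F$ by $e^{\mathrm i\langle\Lambda_0,Z\rangle}$. Since $|e^{\mathrm ix}-1|\le2|x|^{1/\ell}$,
$$\|\tau_ZF-F\|_{L^2}^2\le4\|Z\|_{S_1}^{2/\ell}\iint\|\Lambda_0\|^{2/\ell}\|\hat F\|^2\,dA'\,d\Lambda.\tag{3}$$

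Fix $\Lambda$ with $\Lambda_0\ne0$, and choose a unit vector $e$ with $\|\Lambda_0e\|=\|\Lambda_0\|$. Let $v=A'^\top\Lambda e$ have blocks $v_0,\dots,v_{\ell-1}\in\mathbb R^h$. Then $\|v_0\|=\|\Lambda_0\|$. Each $v_t$ depends only on block column $t$ of $A'$, and it is nonzero almost everywhere.

The derivatives between blocks $\ell-1$ and $\ell$ translate $W$. Up to a unimodular factor, they multiply $\hat F$ by the entries of block $\ell-1$ of $A'^\top\Lambda$. Their squared norms therefore sum to at least $\|v_{\ell-1}\|^2\|\hat F\|^2$.

For $1\le t<\ell$, the derivatives between blocks $t-1$ and $t$ act only on block column $t$, so they commute with the Fourier transform. Freeze the other block columns. For $u\in\mathbb R^h$, multiply $A'$ on the right by the identity plus the block $v_{t-1}u^\top/\|v_{t-1}\|$ in position $(t-1,t)$. This translates block column $t$ along an $h$-dimensional subspace, and it sends $v_t$ to $v_t+\|v_{t-1}\|u$. The derivative in $u_b$ is a combination of the $D_{ab}$ with a unit coefficient vector. Hardy's inequality on each translate of the subspace gives
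$$\int\sum_{a\in\text{block }t-1}\ \sum_{b\in\text{block }t}\|D_{ab}\hat F\|^2\,dA'\ \ge\ \nu^2\int\frac{\|v_{t-1}\|^2}{\|v_t\|^2}\|\hat F\|^2\,dA'.$$

The $\ell$ numbers
$$\frac{\nu\|v_0\|}{\|v_1\|},\ \dots,\ \frac{\nu\|v_{\ell-2}\|}{\|v_{\ell-1}\|},\ \|v_{\ell-1}\|$$
have product $\nu^{\ell-1}\|\Lambda_0\|$. One of them is therefore at least $\nu(\|\Lambda_0\|/\nu)^{1/\ell}$. Adding the contributions and integrating over $\Lambda$ gives
$$\|\nabla F\|_{L^2}^2\ge\nu^{2-2/\ell}\iint\|\Lambda_0\|^{2/\ell}\|\hat F\|^2\,dA'\,d\Lambda.$$
Combine this with (3) and $h/4\le\nu\le h$. □

Adaptive releases require higher moments. The linear dependence on $p$ in the next lemma determines the exponent $\gamma_k$.

**Lemma 2.** *Under the assumptions of Lemma 1, for every $p\ge2$,*
$$\|\tau_ZF-F\|_{L^p}\le\frac{16p}h\big(h^2\|Z\|_{S_1}\big)^{1/(j-i)}\|\nabla F\|_{L^p}+\frac8h\|F\|_{L^p}.$$

*Proof.* We first show that a bounded random vector $u$ and the vector $w=\|u\|^{p/2-1}u$ satisfy
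$$\mathbb E\|w\|^2\le5\operatorname{Var}(w)+\|2\,\mathbb Eu\|^p,\tag{4}$$
where $\operatorname{Var}(w)=\mathbb E\|w-\mathbb Ew\|^2$. This is clear if $\mathbb Ew=0$. Otherwise rescale so that $\|\mathbb Ew\|=1$. The vectors $u$ and $w$ have the same direction, and $\|u\|$ lies between $\|w\|$ and $1$. Hence
$$\|u-w\|\le\big|\|w\|-1\big|\le\|w-\mathbb Ew\|,$$
which gives $1\le\|\mathbb Eu\|+\sqrt{\operatorname{Var}(w)}$. One of these two terms is at least $1/2$, and (4) follows.

Now let $u=\tau_ZF-F$ and $w=\|u\|^{p/2-1}u$. The matrix $\mathbf I+Z$ is central in $\mathbb U'$, so $\tau_Z$ commutes with the derivatives in $\nabla_{i,j}$. Thus $\|\nabla_{i,j}u\|_{L^p}\le2\|\nabla F\|_{L^p}$. The chain rule and Hölder's inequality give
$$\|\nabla_{i,j}w\|_{L^2}\le p\,\|u\|_{L^p}^{p/2-1}\|\nabla F\|_{L^p}.$$

At each point of $\mathbb U$, apply (4) to $\tau_{tZ}u$ with $t$ uniform on $\{0,\dots,h-1\}$. Its mean telescopes to $(\tau_{hZ}F-F)/h$. Put $\eta=\frac8h(h^2\|Z\|_{S_1})^{1/(j-i)}$. By Lemma 1, the variance of $\tau_{tZ}w$ integrates to at most $\frac12\eta^2\|\nabla_{i,j}w\|_{L^2}^2$. Therefore
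$$\|u\|_{L^p}^p\le\tfrac52\eta^2p^2\|u\|_{L^p}^{p-2}\|\nabla F\|_{L^p}^2+\big(4\|F\|_{L^p}/h\big)^p.$$
If $\|u\|_{L^p}>8\|F\|_{L^p}/h$, the last term is at most $\|u\|_{L^p}^p/4$. Rearranging then gives $\|u\|_{L^p}\le2p\eta\|\nabla F\|_{L^p}$. □

### 3.2 The Information Carried by $k$ Releases

Fix $k$ and $s$ as in Theorem 1, and set
$$J=s^k,\qquad h=\lfloor d/(2J)\rfloor\ge d/(4J),\qquad m\in\{1,h\}.$$
We realize $\mathbb U$ in dimension $D\in\{d,d+1\}$ by adding leading coordinates on which it acts as the identity. With $\mathbf g$ standard Gaussian, consider three families of distributions $P_A$, $A\in\mathbb U$:

- **(a)** $\mathbf x=A^{-\top}\mathbf g$;
- **(b)** the pair $(\mathbf x,y)$, where $\mathbf x=A^{-\top}\mathbf g+y\,\mathbf e_D$ and $y$ is an independent uniform sign;
- **(c)** $(\mathbf x,1)=A(\mathbf g,1)$, where $m=1$ and $D=d+1$.

**Lemma 3.** *Suppose $\|q(S)-q(S')\|\le\mu$ for all neighbors. For any of these families, let $f(A)=\mathbb E_{S\sim P_A^n}\,q(S)$. Then $f$ is smooth, and for all $A$ and $p\ge2$,*
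$$\sum_{a,b}\|D_{ab}f(A)\|^2\le n^2\mu^2,\qquad\big(\mathbb E\|q(S)-f(A)\|^p\big)^{1/p}\le C\mu\sqrt{np}.$$

*Proof.* The range of $q$ has diameter at most $n\mu$, so we may differentiate under the integral. Since $\det A=1$, the derivative $D_{ab}$ of the log-density of $P_A$ is $\psi_{ab}=-g_ag_b$ in cases (a) and (b). In case (c) it is $\psi_{ab}=g_ag_b$, with the convention $g_D=1$. In all cases these scores are centered and orthonormal.

We have $D_{ab}f=\sum_{l=1}^n\mathbb E[q(S)\psi_{ab}(\mathbf z_l)]$. For each $l$, Bessel's inequality gives
$$\sum_{a,b}\|\mathbb E[q(S)\psi_{ab}(\mathbf z_l)]\|^2\le\operatorname{Var}\big(\mathbb E[q(S)\mid\mathbf z_l]\big)\le\mu^2.$$
The triangle inequality proves the first claim.

By the Efron–Stein inequality, $\mathbb E\|q(S)-f(A)\|\le\mu\sqrt n$. The function $S\mapsto\|q(S)-f(A)\|$ has differences bounded by $\mu$, so McDiarmid's inequality proves the second claim. □

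**Proposition 1.** *Fix one of the three families. Suppose that for every $A\in\mathbb U$ with $\|A\|,\|A^{-1}\|\le d^{11J}$, a $(k,\mu)$-algorithm run on $S\sim P_A^n$ outputs, with probability at least $2/3$, a matrix $V\in\mathbb R^{D\times m}$ such that*
$$\text{the last block of }V\text{ is }\mathbf I_m\quad\text{and}\quad\|A^{-1}V\|_F\le d^3.\tag{5}$$
*Then*
$$\mu(n+d\sqrt n)\ge cJ^{-4}d^{1-13/s}(hm)^{\gamma_k}.$$

*Proof.* **Step 1: the prior.** For $0\le r\le k$, let $\mathbb U_r$ be the subgroup whose off-diagonal blocks $(i,j)$ vanish unless $s^r$ divides both $i$ and $j$. It is a group of the type studied in Section 3.1, with $s^{k-r}+1$ blocks. The group $\mathbb U_k$ has only one free block, the corner $(0,J)$. For $B\in\mathbb U_r$, define
$$|B|_r=\max_{i<j}\|B_{ij}\|_F^{\,s^r/(j-i)}.$$
This gauge has three properties.

1. We have $|BB'|_r\le|B|_r+|B'|_r$. This follows from block multiplication and $\sum_{t=0}^\ell x^ty^{\ell-t}\le(x+y)^\ell$ for $x,y\ge0$. The gauge is also locally Lipschitz away from the identity. Hence its gradient $\nabla$ on $\mathbb U_r$ has norm at most $1$ almost everywhere.
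2. For $r\ge1$ and $B\in\mathbb U_r$, we have $|B|_{r-1}=|B|_r^{1/s}$.
3. The volume of $\{|B|_r\le t\}$ is proportional to $t^{Q_r}$, where $Q_r\le JD^2\le d^3$.

Let $R=d^{10}$. Draw $A_0,\dots,A_k$ independently, with $A_r$ uniform on $\{B\in\mathbb U_r:|B|_r\le R\}$. Put
$$A=A_0A_1\cdots A_k,\qquad\bar A_r=A_0\cdots A_{r-1},\qquad\bar A_0=\mathbf I,$$
and draw $S\sim P_A^n$.

We have $|A|_0\le(k+1)R$, and the finite Neumann series gives $|A^{-1}|_0\le2|A|_0$. Summing over block diagonals shows that $\|A\|,\|A^{-1}\|\le d^{11J}$. We may therefore fix a seed for which (5) holds with probability at least $2/3$ under this prior.

We may also subtract from each $q_r$ its value on a fixed dataset, because this offset is a known function of the history. After doing so, $\|q_r\|\le n\mu$.

**Step 2: a moment bound for a fixed history.** Fix $1\le r\le k$, a history $o$, and $A_0,\dots,A_{r-2}$. Let $f_o$ be the function that Lemma 3 associates with $q_r(\cdot\,;o)$. Define
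$$\mathcal G_r=\big\{|A_{r-1}|_{r-1}\le R-1-\sqrt{kR}\big\},\qquad X_r(o)=\|q_r(S;o)-f_o(\bar A_r)\|\,\mathbb I_{[\mathcal G_r]}.$$
Property 3 gives $\mathbb P[\mathcal G_r^c]\le d^3(1+\sqrt{kR})/R\le1/(200k)$. We claim that for all $p\ge2$,
$$\big(\mathbb E\,X_r(o)^p\big)^{1/p}\le\alpha p,\qquad\text{where }\ \alpha=CJ^3d^{13/s}\mu\Big(\frac nd+\sqrt n\Big).\tag{6}$$

To prove this, define on $\mathbb U_{r-1}$ the function
$$F(U)=\min\{1,(R-|U|_{r-1})_+\}\;f_o(\bar A_{r-1}U).$$
It is supported in the ball from which $A_{r-1}$ is drawn, and $\|F\|\le n\mu$. The derivatives $D_{ab}$ commute with left multiplication, so Lemma 3 and property 1 give $|\nabla F|\le2n\mu$.

Condition on $B=A_r\cdots A_k\in\mathbb U_r$. We have $|B|_r\le kR$, and hence $|B|_{r-1}\le\sqrt{kR}$. On $\mathcal G_r$ the cutoff in $F$ thus equals one at both $A_{r-1}$ and $A_{r-1}B$. Consequently,
$$X_r(o)\le\|q_r(S;o)-f_o(A)\|+\|F(A_{r-1}B)-F(A_{r-1})\|.\tag{7}$$

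Taking block columns from last to first, $B$ is the product of at most $J^2$ matrices $\mathbf I+Z$, one for each of its off-diagonal blocks $Z$. A block at distance $\ell\ge1$ from the diagonal in $\mathbb U_r$ is at distance $s\ell$ in $\mathbb U_{r-1}$. It satisfies $\|Z\|_{S_1}\le\sqrt h\,(kR)^\ell$, so
$$\big(h^2\|Z\|_{S_1}\big)^{1/(s\ell)}\le\big(h^{5/2}kR\big)^{1/s}\le d^{13/s}.$$

Apply Lemma 2 on $\mathbb U_{r-1}$ to each factor, and sum the bounds using right invariance of the measure. After normalizing by the volume of the ball, the last term of (7) has $L^p$ norm at most $CpJ^2d^{13/s}n\mu/h$. Lemma 3 bounds the first term. This proves (6).

Expanding the exponential series and using (6), we obtain
$$\mathbb E\exp\big(X_r(o)/(4e\alpha)\big)\le2.\tag{8}$$

**Step 3: the information recursion.** For the analysis, we define a clipped transcript using the same noise vectors:
$$\tilde O_r=f_{\tilde O_{<r}}(\bar A_r)+\Pi_{\beta_r}\big(q_r(S;\tilde O_{<r})-f_{\tilde O_{<r}}(\bar A_r)\big)+\xi_r.$$
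Here $\Pi_\beta$ is the projection onto the centered ball of radius $\beta$. With $\Xi=(A_0,\dots,A_k,S)$, the radii are defined recursively through conditional mutual information:
$$I_0=0,\qquad\beta_r=800ek\alpha(1+I_{r-1}),\qquad I_r=I\big(\Xi;\tilde O_{\le r}\mid A_0,\dots,A_{r-1}\big).$$

The quantity $I_{r-1}$ is a relative entropy. It compares the actual joint law with the law that makes $\Xi$ and $\tilde O_{<r}$ conditionally independent given $A_0,\dots,A_{r-2}$. Under the latter law, (8) applies to $X_r(\tilde O_{<r})$. The variational formula for relative entropy therefore gives, under the actual law,
$$\mathbb E\,X_r(\tilde O_{<r})\le4e\alpha(I_{r-1}+\ln2).$$
By Markov's inequality and the bound on $\mathbb P[\mathcal G_r^c]$, the projection is active in round $r$ with probability at most $1/(100k)$. The clipped and true transcripts thus agree with probability at least $0.99$.

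Since $A_{r-1}$ is part of $\Xi$, the chain rule gives
$$I(\Xi;\tilde O_{<r}\mid A_0,\dots,A_{r-1})\le I_{r-1}.$$
Given $\tilde O_{<r}$ and $A_0,\dots,A_{r-1}$, the mean of the next release lies within $\beta_r$ of a known point. Comparing with the standard Gaussian centered at that point shows that the release adds at most $\beta_r^2/2$ to the information. Hence
$$1+I_r\le(1+Ck^2\alpha^2)(1+I_{r-1})^2,$$
and by induction
$$1+I_k\le(1+Ck^2\alpha^2)^{2^k-1}.\tag{9}$$

**Step 4: decoding the corner.** Write $A_k=\mathbf I+Z$, where the corner block $Z$ is uniform on a Euclidean ball of radius $R$ in dimension $hm$. Under (5), block $0$ of $A^{-1}V=(\mathbf I-Z)\bar A_k^{-1}V$ equals $(\bar A_k^{-1}V)_0-Z$.

Apply the decoder to the clipped transcript. Then $(\bar A_k^{-1}V)_0$ estimates $Z$ within Frobenius distance $d^3$ with probability at least $0.6$. An estimate independent of $Z$ would succeed with probability at most $(d^3/R)^{hm}\le e^{-hm}$. Fano's inequality gives $I_k+\ln2\ge0.6\,hm$.

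Combining this with (9),
$$1+Ck^2\alpha^2\ge(hm/2)^{1/(2^k-1)}.$$
The right side is at least $2$, because $h\ge\sqrt d/4$ and $2^{k+1}\le\ln d$. Thus $\alpha\ge c(hm)^{\gamma_k}/k$. Substituting (6) and using $k\le J$ completes the proof. □

### 3.3 Proofs of Theorems 1 and 2

We convert a solution of each task into a matrix satisfying (5). The bounds $\|A\|,\|A^{-1}\|\le d^{11J}$ make all distributions below admissible when $\kappa\ge d^{22J}$.

*Proof of Theorem 1.* Take $m=1$.

For AUC maximization, use family (b) with $D=d$. Then $\Sigma^{-1}=AA^\top$ and $\theta=\mathbf e_d$. Since $A^\top\mathbf e_d=\mathbf e_d$, we have $\|\theta\|_{\Sigma^{-1}}=1$, and
$$\mathrm{AUC}(\mathbf w)=\Phi\big(\sqrt2\,w_d/\|A^{-1}\mathbf w\|\big).$$
If this is at least $\frac12+\frac1d$, then $w_d>0$ and $V=\mathbf w/w_d$ satisfies $\|A^{-1}V\|\le d$.

For regression, use family (a) with $D=d+1$, and call the last coordinate $y$. Write the last column of $A$ as $(-\theta,1)$. Then $y-\langle\theta,\mathbf x\rangle=g_D$ is independent of the features. For $V=(-\hat\theta,1)$ we have $\|A^{-1}V\|^2=1+\|\hat\theta-\theta\|_\Sigma^2$.

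For mean estimation, use family (c) and write $A=\begin{pmatrix}A'&\theta\\0&1\end{pmatrix}$. The mean is $\theta$ and the covariance is $\Sigma=A'A'^\top$. For $V=(\hat\theta,1)$ we have $\|A^{-1}V\|^2=1+\|\hat\theta-\theta\|_{\Sigma^{-1}}^2$.

In each case the relaxed goal implies (5). Proposition 1 and $h\ge d/(4J)$ give (1).

For fixed $k$ and $s=\lceil\ln d\rceil$, one of the two terms on the left of (1) is at least half the right side. Hence
$$n=\tilde\Omega\big(\min\{d^{1+\gamma_k}/\mu,\ d^{2\gamma_k}/\mu^2\}\big).$$
The first term is the minimum when $\mu\le d^{\gamma_k-1}$. □

*Proof of Theorem 2.* Use family (a) with $k=1$, $m=h$ and $D=d$, so that $\Sigma^{-1}=AA^\top$. Let $E\in\mathbb R^{d\times h}$ consist of the last $h$ coordinate vectors, and note that $A^\top E=E$.

The relaxed goal says that $M=AKA^\top$ with $d^{-1}\mathbf I\preceq K\preceq d\,\mathbf I$. Set $V=ME(E^\top ME)^{-1}$. Its last block is the identity, and
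$$\|A^{-1}V\|_F=\|KE(E^\top KE)^{-1}\|_F\le d^2\sqrt h\le d^3.$$
Proposition 1 applies with $(hm)^{\gamma_1}=h\ge d/(4s)$ and gives (2).

For $s=\lceil\ln d\rceil$ we obtain $n=\tilde\Omega(\min\{d^2/\mu,d^2/\mu^2\})$. This is $\tilde\Omega(d^2/\mu)$ when $\mu\le1$. □

## 4 Applications

We now compare the resulting sample complexities with those of other private algorithms.

**AUC Maximization.** Theorems 1 and 3 give the following.

**Corollary 1.** *Fix $k\ge1$, let $\kappa=\exp((\ln d)^{k+2})$, and suppose $\mu\le d^{\gamma_k-1}$. As $d\to\infty$, the sample complexity of AUC maximization by $(k,\mu)$-algorithms is*
$$\tilde\Theta\Big(\frac{d^{\,1+1/(2^{k+1}-2)}}{\mu}\Big).$$
*The same holds for regression and mean estimation.*

For $\epsilon\le1$, the exponential mechanism (McSherry and Talwar, 2007) with the scores of Appendix A.2 is $\epsilon$-DP and needs only $\mathcal O(d\ln\kappa/\epsilon)$ examples. The additional factor $d^{\gamma_k}$ is therefore a cost of the method. It must be paid even to beat random ranking by $1/d$, whichever surrogate loss or optimizer is used.

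**Similarity Metric Learning.** Theorems 2 and 4 cover the full range $\mu\le1$.

**Corollary 2.** *Let $\kappa=\exp((\ln d)^3)$ and $\mu\le1$. The sample complexity of metric learning by $(1,\mu)$-algorithms is $\tilde\Theta(d^2/\mu)$.*

At the same total privacy budget, the preconditioner of Kamath et al. (2019) achieves constant distortion from $\tilde{\mathcal O}(d^{3/2}/\mu)$ examples, using $\mathcal O(\ln\kappa)$ Gaussian releases. This separation holds at constant $\epsilon$.

**Remark 1** (Probabilistic stability). Yang et al. (2021a) bound UAS with high probability over the randomness of SGD. For $k=1$ and $n\ge20$, our lower bounds also hold under the corresponding assumption
$$\mathbb P_\omega\big[\|q(S;\omega)-q(S';\omega)\|>\mu\big]\le n^{-2}\quad\text{for all neighbors }S,S'.$$
To see this, subtract the value on a fixed dataset and project onto the ball of radius $n\mu$. The projection is active with probability at most $1/n$. Viewed as a statistic with values in $L^2(\omega)$, the result has stability at most $\sqrt5\mu$.

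The constants in Lemmas 1–3 do not depend on the target dimension, so (6) extends to this Hilbert space by finite-dimensional projection. Its case $p=2$ gives $\mathbb E X_1\le C\alpha$, averaged over the seed. This is all that Step 3 needs for one round. Conditioning the information on $\omega$, Step 4 still applies because $2/3-1/20-1/100>0.6$.

**Remark 2** (Number of releases). With $k=\lceil\log_2\ln d\rceil$, Theorem 3 gives sample size $d\cdot\mathrm{poly}(\ln d,\ln\kappa)/\mu$. No such bound can hold for all $\kappa$ and $\mu$ with $k\le(1-\eta)\log_2\ln d$, for any fixed $\eta\in(0,1)$. Indeed, take $s=\lceil\ln d\rceil$, $\kappa=d^{22s^k}$ and $\mu=1/d$. Then $\ln\kappa=\exp(\mathcal O((\ln\ln d)^2))$, while (1) forces $n\mu/d\ge\exp(c(\ln d)^\eta)$ for large $d$.

## 5 Conclusions

We determined, up to polylogarithmic factors, the cost of obtaining privacy from stability and Gaussian noise on Gaussian data with a quasi-polynomial condition number. For metric learning with one release, the result covers all $\mu\le1$. For AUC maximization, regression and mean estimation, it covers every fixed number of releases when $\mu\le d^{\gamma_k-1}$.

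Three questions remain open. For the last three tasks we prove no separation at constant $\mu$, because our argument treats all sampling fluctuations of the statistic as useful information. For metric learning we do not determine the exponent for two or more releases. Finally, we do not know whether the upper bounds can be attained in polynomial time.

## A Supplementary

### A.1 Supporting Lemmas

For $v\in\mathbb R^L$ with $L\ge2$, define the *gap statistic*
$$G(v)_j=\Big(v_j-\max_{l\ne j}v_l\Big)_+.$$
It has at most one nonzero coordinate, located at the largest entry of $v$. We call that entry the winner, and the value of the coordinate the gap. The gap is a distance to instability in the sense of Thakurta and Smith (2013).

**Lemma A.1.** *We have $\|G(v)-G(v')\|_1\le2\|v-v'\|_\infty$. Moreover, suppose $v=u+\beta\mathbf e$, where $u$ is fixed and $\mathbf e$ has independent standard exponential coordinates. Then the gap is at least $t$ with probability at least $e^{-t/\beta}$.*

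*Proof.* If the winners agree, the gaps differ by at most $2\|v-v'\|_\infty$. If the winners are $j\ne j'$, the sum of the gaps is at most
$$(v_j-v_{j'})+(v'_{j'}-v'_j)\le2\|v-v'\|_\infty.$$
For the second claim, condition on all coordinates other than $j$. The exponential tail gives
$$\mathbb P\Big[v_j\ge\max_{l\ne j}v_l+t\Big]\ge e^{-t/\beta}\,\mathbb P\Big[v_j\ge\max_{l\ne j}v_l\Big].$$
Sum over $j$. □

The next lemma adapts the recursion of Leeman and Manurangsi (2025) to a fixed number of vector-valued releases.

**Lemma A.2.** *Let $u_1(S),\dots,u_L(S)$ be scores that each change by at most $1$ between neighbors. Let $0<\zeta\le1/10$, $\lambda=8\ln(1/\zeta)$ and $b\ge\max\{\ln L,\lambda\}$. There is a $(k,\mu)$-algorithm that, with probability at least $1-3k\zeta$, returns an index whose score is within*
$$\mathcal E_k(b)=\frac{32^k\,b}{\zeta\mu}\max\{b^{\gamma_k},\sqrt\lambda\}$$
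*of the maximum.*

*Proof.* In the last round we release $\frac\mu2G(u(S)+\beta\mathbf e)+\xi$ and return the index of its largest coordinate. The vector $\mathbf e$ is determined by the seed and the earlier releases, so Lemma A.1 gives stability $\mu$. With probability at least $1-\zeta$, we have $\|\xi\|_\infty\le2\sqrt b$. On this event the winner is recovered whenever the gap is at least $9\sqrt b/\mu$. The winner's score is within $\beta\|\mathbf e\|_\infty$ of the maximum.

For $k=1$, take $\beta=9\sqrt b/(\zeta\mu)$ and let $\mathbf e$ have independent exponential coordinates. The gap is large enough with probability at least $e^{-\zeta}\ge1-\zeta$. Also $\|\mathbf e\|_\infty\le2b$ with probability at least $1-\zeta$. The error is then at most $2b\beta\le\mathcal E_1(b)$.

For $k\ge2$, set
$$b'=\max\{b^{1/(2+2\gamma_{k-1})},\lambda\}\le b,\qquad\beta=\frac{8\,\mathcal E_{k-1}(b')}{b'}+\frac{36\sqrt b}{\mu b'}.$$
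Put $\lfloor e^{b'}\rfloor$ independent exponential vectors in the seed. With probability at least $1-\zeta$, all their coordinates are at most $3b$. By Lemma A.1, one of them produces a gap of at least $\beta b'/2$, except with probability at most $\exp(-e^{b'/2}/2)\le\zeta$.

Half the gap produced by a given vector is itself a score that changes by at most $1$ between neighbors. Use the first $k-1$ rounds to select among the vectors according to these scores. By induction, except with probability $3(k-1)\zeta$, the selected vector produces a gap of at least
$$\beta b'/2-2\mathcal E_{k-1}(b')\ge9\sqrt b/\mu.$$
Use this vector in the last round. The error is then at most $3b\beta$.

The identity $\gamma_k=\gamma_{k-1}/(2+2\gamma_{k-1})$ gives $(b')^{\gamma_{k-1}}\le\max\{b^{\gamma_k},\sqrt\lambda\}$ and $\sqrt b/b'\le b^{\gamma_k}$. Since $24\cdot32^{k-1}+108\le32^k$, we conclude that $3b\beta\le\mathcal E_k(b)$. □

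### A.2 Proof of Theorem 3

For a candidate $\mathbf w$, use the following score. The last one is Tukey depth, as used by Brown et al. (2021).

| Task | Score $u_{\mathbf w}(S)$ | Population value of $u_{\mathbf w}/n$ |
|---|---|---|
| AUC | $\#\{l:y_l\langle\mathbf w,\mathbf x_l\rangle>0\}$ | $\Phi(\langle\mathbf w,\theta\rangle/\lVert\mathbf w\rVert_\Sigma)$ |
| Regression | $\#\{l:\lvert y_l-\langle\mathbf w,\mathbf x_l\rangle\rvert\le1\}$ | $2\Phi\big((1+\lVert\mathbf w-\theta\rVert_\Sigma^2)^{-1/2}\big)-1$ |
| Mean | $\min_{\mathbf v\ne0}\#\{l:\langle\mathbf v,\mathbf x_l-\mathbf w\rangle\ge0\}$ | $\Phi(-\lVert\mathbf w-\theta\rVert_{\Sigma^{-1}})$ |

Each score changes by at most $1$ between neighbors. The population value is maximized at $\Sigma^{-1}\theta$ in the first row and at $\theta$ in the others. These points lie in the ball of radius $\kappa$. The formulas show that there is an absolute constant $c_0>0$ such that any candidate within $4c_0$ of the optimal population value meets the goal.

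Take as candidates a $(c/\sqrt\kappa)$-net of this ball that avoids the origin. It has size $L$ with $\ln L\le Cd\ln\kappa$. For small $c$, it contains a point within $c_0$ of the optimal population value.

Halfspaces and slabs have VC dimension $\mathcal O(d)$. For $n\ge Cd$, all normalized scores are therefore within $c_0$ of their population values with probability at least $0.9$. Apply Lemma A.2 with $\zeta=1/(30k)$ and $b=\max\{\ln L,\lambda\}$. The assumption on $n$ gives $\mathcal E_k(b)\le c_0n$. With probability at least $0.8$, the selected candidate is within $4c_0$ of the optimal population value. □

### A.3 Proof of Theorem 4

We transmit $\mathcal O(d\ln d)$ random vectors whose second moment is nearly proportional to $\Sigma^{-1}$.

**A population density.** Let $T=C_1d\ln(d\kappa)$ for a large constant $C_1$. On the ball $\mathcal D=\{\|\mathbf v\|\le\sqrt\kappa\}$, define the probability densities
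$$p_S(\mathbf v)\propto\exp\Big(-\frac Tn\sum_{l=1}^n\big(1-\cos\langle\mathbf v,\mathbf x_l\rangle\big)\Big),\qquad p(\mathbf v)\propto\exp\big(-T(1-e^{-\rho^2/2})\big),$$
where $\rho=\|\mathbf v\|_\Sigma$. The second exponent is the expectation of the first. Let $\mathcal K=\{0.9d\le T\rho^2\le1.1d\}$, so that $\mathcal K\subset\{\rho\le1\}\subset\mathcal D$. We claim that $p(\mathcal K^c)\le e^{-cd}$.

Put $Z_0=\int_{\mathbb R^d}e^{-T\rho^2/2}\,d\mathbf v$. Since $1-e^{-x}\le x$, the normalizing constant of $p$ is at least $Z_0/2$. Fix a small constant $\eta>0$.

On $\{\rho^2\le4\eta\}$, the unnormalized density is at most $e^{-(1-\eta)T\rho^2/2}$. The part of this region outside $\mathcal K$ thus has unnormalized mass at most
$$Z_0(1-\eta)^{-d/2}\;\mathbb P\Big[\frac{\chi_d^2}{(1-\eta)d}\notin[0.9,1.1]\Big]\le Z_0e^{-cd},$$
provided $\eta$ is small enough. The region $\{\rho^2>4\eta\}$ has unnormalized mass at most
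$$e^{-cT}\mathrm{vol}(\mathcal D)\le Z_0e^{-cT}(T\kappa^2)^{d/2}\le Z_0e^{-d},$$
provided $C_1$ is large enough. This proves the claim.

Let $\bar{\mathbf v}=\sqrt T\,\Sigma^{1/2}\mathbf v\,\mathbb I_{[\mathbf v\in\mathcal K]}$. Under $p$, this vector is rotation invariant and satisfies $\|\bar{\mathbf v}\|^2\le1.1d$. Hence
$$0.89\,\mathbf I\preceq\mathbb E_p[\bar{\mathbf v}\bar{\mathbf v}^\top]\preceq1.1\,\mathbf I,\qquad\mathbb E_p\langle\mathbf u,\bar{\mathbf v}\rangle^4\le4\ \text{ for all unit }\mathbf u.$$

**The empirical density.** Let $\Delta(\mathbf v)$ be the exponent of $p_S$ minus that of $p$. It is a centered sum of $n$ independent terms, each with range at most $2T/n$. Hoeffding's lemma and Jensen's inequality give
$$\mathbb E(e^{\Delta(\mathbf v)}-1)^2\le e^{2T^2/n}-1.$$
Our assumption gives $n\ge CT^2$. Integrate against $p$, apply Markov's inequality and normalize. With probability at least $0.99$, we obtain $\|p_S/p-1\|_{L^2(p)}\le0.01$. For such $S$, the Cauchy–Schwarz inequality yields
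$$p_S(\mathcal K^c)\le e^{-cd},\qquad0.8\,\mathbf I\preceq\mathbb E_{p_S}[\bar{\mathbf v}\bar{\mathbf v}^\top]\preceq1.2\,\mathbf I.\tag{A.1}$$

**The release.** Partition $\mathcal D$ into $L$ cells of positive volume and diameter at most $0.01/\sqrt{\kappa T}$, with $\ln L=\mathcal O(T)$. Fix a representative of each cell. Let $u_j(S)$ be the logarithm of the $p_S$-mass of cell $j$. It changes by at most $4T/n$ between neighbors.

Set $m_0=\lceil C_2d\ln d\rceil$ and $\vartheta=\sqrt{2\ln(200Lm_0)}$. The seed consists of vectors $\Gamma_1,\dots,\Gamma_{m_0}$ with independent standard Gumbel coordinates. The statistic is
$$q(S)=30\vartheta\,\big(G(u(S)+\Gamma_l)\big)_{l\le m_0}.$$
By Lemma A.1, its stability is at most $240\vartheta\sqrt{m_0}\,T/n\le CT^2/n\le\mu$.

The decoder accepts copy $l$ if its largest noisy coordinate exceeds $\vartheta$. It lets $\hat{\mathbf v}_l$ be the representative of the corresponding cell and outputs
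$$M=\frac T{m_0}\sum_{l\text{ accepted}}\hat{\mathbf v}_l\hat{\mathbf v}_l^\top.$$

**Accuracy.** With probability at least $0.99$, all noise coordinates have magnitude at most $\vartheta$. On this event every accepted copy identifies its true winner, and every copy with gap at least $0.1$ is accepted.

Condition on an $S$ satisfying (A.1). By the Gumbel maximum formula, a cell of mass $\pi$ wins with probability $\pi$. It wins with gap at least $t\ge0$ with probability
$$\frac{\pi}{\pi+e^t(1-\pi)}\ge e^{-t}\pi.$$
For the analysis, draw $\mathbf v_l$ from $p_S$ restricted to the winning cell of copy $l$. The $\mathbf v_l$ are independent with law $p_S$, and all lie in $\mathcal K$ with probability at least $0.99$. If $\chi_l$ indicates that the gap of copy $l$ is at least $0.1$, then $\mathbb E[\chi_l\bar{\mathbf v}_l\bar{\mathbf v}_l^\top]\succeq0.72\,\mathbf I$.

The matrix Chernoff inequality (Tropp, 2015) gives the following for $m_0$ i.i.d. positive semidefinite $d\times d$ matrices of norm at most $B$. If their mean has spectrum in $[a,a']$ and $0<t<1$, their average has spectrum in $[(1-t)a,(1+t)a']$, except with probability at most $2d\exp(-t^2am_0/(3B))$. Take $B=1.1d$ and $C_2$ large. With probability at least $0.99$,
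$$0.65\,\mathbf I\preceq\frac1{m_0}\sum_l\chi_l\bar{\mathbf v}_l\bar{\mathbf v}_l^\top\preceq\frac1{m_0}\sum_l\bar{\mathbf v}_l\bar{\mathbf v}_l^\top\preceq1.3\,\mathbf I.$$

The sum over accepted copies lies between these two sums. Replacing $\mathbf v_l$ by $\hat{\mathbf v}_l$ moves $\sqrt T\,\Sigma^{1/2}\mathbf v_l$ by at most $0.01$. It therefore changes the square root of each eigenvalue by at most $0.01$. With probability at least $0.96$ overall,
$$\tfrac12\mathbf I\preceq\Sigma^{1/2}M\Sigma^{1/2}\preceq2\,\mathbf I,$$
which is the goal. □
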